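# Sharp regret bounds for imbalanced classification: must the minority examples be random?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the balanced risk treat the minority examples as an i.i.d. sample of size about $np$, where $p$ is the probability of the rare class. For frauds, outliers or extreme events, this is the least credible part of the model. We show that in sequential prediction it can be dropped. The majority remains i.i.d., while each minority example is placed anywhere by an adversary who reacts to past decisions. We prove three results. (1) For every class of classifiers and every known majority law, the minimax balanced regret is exactly the same as with an i.i.d. minority. In VC dimension $d$ it is of order $\sqrt{d/(np)}$ in the worst case. (2) The fast rate $\log(np)/(np)$ holds for exp-concave losses over classes of VC-type, and for separable data. (3) Under severe imbalance, both rates persist when the majority law is unknown and only a hidden sample of size $n$ from it is available.

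## 1 Introduction

Let $X$ be a covariate and $Y\in\{-1,+1\}$ a label with $p=\mathbb P(Y=+1)\ll 1$. The balanced risk of a classifier is the average of its risks on the two classes. Aghbalou, Portier and Sabourin (2023) showed that the relevant sample size for this criterion is $np$. Up to logarithms, balanced empirical risk minimization (ERM) has excess risk $1/\sqrt{np}$ over classes of VC-type, and $1/(np)$ under a Bernstein condition.

These results assume that the minority examples are independent draws from a fixed law. So does related work such as Kalan and Kpotufe (2024) and Xia and Klusowski (2026). In applications the two classes seldom deserve equal trust. Legitimate transactions may well be stationary, but fraudulent ones are designed to evade the current detector. We therefore ask what remains when nothing is assumed about the minority covariates. Future minority examples may then be unrelated to past ones, so the criterion has to be sequential. Each example is classified on arrival, and the balanced error is compared with that of the best classifier in hindsight.

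If both classes are arbitrary, even thresholds on the line cannot be learned (Littlestone, 1988; Ben-David et al., 2009). VC rates return, up to logarithms, when all covariates are i.i.d. (Rakhlin et al., 2011) or have bounded densities (Haghtalab et al., 2022, 2024; Bhatt et al., 2023; Blanchard, 2024). Among restrictions on the law of the covariates, some such smoothness is necessary (Blanchard, Shetty and Rakhlin, 2026). It fails in our problem, where the adversary controls an atom of mass $p$ that carries half of the balanced risk. One could aggregate the upper ends of a system of brackets for the majority law. However, the number of brackets cannot be bounded in terms of the VC dimension (van Handel, 2013).

The closest earlier work is the injection model of Goel et al. (2023). There an adversary inserts correctly labelled points into an i.i.d. stream, and the learner may abstain on them for free. If abstentions are read as alarms, their theorem gives the rate $d^2\log n/(np)$ in our setting, provided the majority law is known and a fixed member of the class makes no error. With an unknown law, polynomially many errors are unavoidable in that model (Edelman and Goel, 2026). Yu and Blanchard (2026) cover all VC classes against oblivious adversaries, and need further structure against adaptive ones. See also Blanchard, Edelman et al. (2026) for optimal trade-offs and Montasser (2026) for an agnostic version. Our learner cannot abstain, but the labels tell it afterwards which examples were random.

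The proofs draw on four existing ideas:

- Cover's (1965) equalizing strategy and its random playout implementation (Rakhlin et al., 2012);
- potentials evaluated on fresh draws from the clean law (Goel et al., 2023), which we combine with Shtarkov's (1987) sum and Vovk's (1990) aggregation;
- perturbed leaders (Kalai and Vempala, 2005; Haghtalab et al., 2022);
- the use of about $\sqrt T$ independent copies to withstand $T$ adaptive queries (Hassidim et al., 2020), through subsampling and leave-one-out stability (Feldman and Steinke, 2018; Blanc, 2023).

We obtain the following results.

**1.** We compute the minimax balanced regret exactly, for every class, majority law, $n$ and $p$. The worst minority is an i.i.d. copy of the majority, so adaptivity gains the adversary nothing. An optimal decision takes one weighted ERM call, although balanced ERM itself can have constant regret.

**2.** We prove fast rates with high probability for classes of VC-type. They depend on $n$ and $p$ only through $np$, apart from a confidence term of order $1/n$.

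**3.** We replace knowledge of the majority law by a finite hidden sample, for every VC class and against adversaries who observe the decisions. If $p=n^{-\gamma}$, a sample of size $n$ gives the optimal rate up to $\sqrt{\log n}$ for every $\gamma\in(0,1)$. For $\gamma>1/2$ it gives the optimal rate up to a constant, as well as the fast rate.

**Outline.** Section 2 describes the model. Standard rates are in Section 3, fast rates in Section 4, and the case of an unknown majority law in Section 5. Complete proofs are in the appendix.

## 2 Setting and notation

Fix $n$ and $p\le 1/2$ with $np\ge1$, both known to the learner. Let $\mu$ be the law of the majority class on a measurable space $\mathcal X$.

In round $i=1,\dots,n$ the environment generates $(X_i,Y_i)$. The learner sees $X_i$ and chooses a score $a_i\in[0,1]$. It draws a *verdict* $V_i\sim\mathrm{Bernoulli}(a_i)$, where $V_i=1$ is an alarm, and then sees $Y_i$.

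An *environment* is a sequence of kernels giving the law of $(X_i,Y_i)$ as a function of the past $(X_j,Y_j,V_j)_{j<i}$. It may depend on $\mu$ and on the learner's algorithm. We assume only the following.

**(M)** For all $i$ and all measurable $E$, $\ \mathbb P(X_i\in E,\ Y_i=-1\mid\text{past})=(1-p)\,\mu(E)$.

Thus each round has probability $p$ of being a minority round, and in that case $X_i$ is arbitrary.

Let $\mathcal G$ be a class of scores $g:\mathcal X\to[0,1]$, and let $\ell(a,y)\in[0,1]$ be convex in $a$. The *0–1 loss* is $\ell(a,+1)=1-a$, $\ell(a,-1)=a$, the probability of a wrong verdict. We use it with classes of $\{0,1\}$-valued functions, which we denote by $\mathcal H$. Put
$$\theta=\frac p{1-p}\le1,\qquad w_{+1}=1,\qquad w_{-1}=\theta,\qquad L_i(g)=\sum_{j\le i}w_{Y_j}\,\ell(g(X_j),Y_j).$$
The balanced empirical risk of $g$ is $L_n(g)/(2np)$. Define
$$\widehat{\mathcal R}_n=\frac1{2np}\sum_{i=1}^nw_{Y_i}\,\ell(a_i,Y_i),\qquad \mathcal R_n^*=\frac{\min_{g}L_n(g)}{2np},\qquad \mathrm{Reg}_n=\widehat{\mathcal R}_n-\mathcal R_n^* .$$
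Note that $\mathbb E\widehat{\mathcal R}_n\le1$. For i.i.d. data, Jensen's inequality shows that $\mathbb E\,\mathrm{Reg}_n$ bounds the expected excess balanced risk of the average of the learner's $n$ prediction rules.

Throughout, extrema over $\mathcal G$ are assumed to be attained and measurable, and $C$ denotes a universal constant.

**Definition 2.1.** The pair $(\mathcal G,\ell)$ is of *VC-type* with parameters $v,A\ge1$ if, for every probability $Q$ on $\mathcal X\times\{-1,+1\}$ and every $\epsilon\in(0,1)$, the functions $(x,y)\mapsto\ell(g(x),y)$ can be covered by at most $(A/\epsilon)^v$ balls of radius $\epsilon$ in $L_2(Q)$. We then write
$$D=2+v\log\big(8A(np)^{3/2}\big).$$

By Haussler (1995), a class of VC dimension $d\ge1$ with the 0–1 loss is of VC-type, with $D\le Cd\log(2np)$.

**Motivating examples.** Aghbalou et al. (2023) motivate the regime $p\to0$ by two problems, and both suggest our model.

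1. In robust statistics, a fraction $p=n^{-\gamma}$ of the data are outliers. These are normally allowed to be arbitrary, and (M) is the sequential form of that contamination model.
2. In the prediction of extremes, the conditions that produce exceptional events may drift while ordinary conditions remain stable.

Balanced ERM does not survive the change of model.

**Example 2.2.** Let $\mathcal H$ consist of the indicators of $[t,t+1]$, $t\in[0,1]$, and let $\mu$ be the point mass at $-1$. The environment maintains an interval $[l,l+3s]$ of values of $t$ that have made no error, starting from $[0,1]$. In a minority round it plays $l+s$ or $1+l+2s$ with equal probability. It then keeps the first or the last third of the interval, respectively. Thus $\mathcal R_n^*=0$. No member of $\mathcal H$ contains both candidate points. Hence any learner that selects a member of $\mathcal H$ before seeing $X_i$, even at random, has $\mathbb E\,\mathrm{Reg}_n\ge1/4$.

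## 3 Standard rates under an arbitrary minority

In this section the loss is the 0–1 loss and $\mu$ is known. Let $(Z_j,\xi'_j)_{j\ge1}$ be i.i.d. pairs with $Z_j\sim\mu$. Independently of $Z_j$, let $\xi'_j$ equal $1$ with probability $p$ and $-\theta$ otherwise, so that $\mathbb E\xi'_j=0$. For $G:\mathcal H\to\mathbb R$ define
$$\Phi_k(G)=\mathbb E\max_{h\in\mathcal H}\Big[G(h)+\sum_{j=1}^k\xi'_jh(Z_j)\Big],\qquad \mathcal V_{n,p}(\mathcal H,\mu)=\frac{\Phi_n(0)}{2np}.$$
Write $e_x(h)=h(x)$, $\xi_i=Y_iw_{Y_i}$ and $G_i=\sum_{j\le i}\xi_je_{X_j}$. Consider the rule
$$a_i=\Phi_{n-i}(G_{i-1}+e_{X_i})-\Phi_{n-i}(G_{i-1})\in[0,1].\tag{1}$$

**Theorem 3.1.** Let $\mathcal H$ and $\mu$ be arbitrary.

(i) Rule (1) has $\mathbb E\,\mathrm{Reg}_n=\mathcal V_{n,p}(\mathcal H,\mu)$ in every environment satisfying (M).

(ii) If the data are i.i.d. and both classes have law $\mu$, every learner has $\mathbb E\,\mathrm{Reg}_n=\mathcal V_{n,p}(\mathcal H,\mu)$.

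Consequently, among the environments satisfying (M),
$$\inf_{\text{learner}}\ \sup_{\text{all environments}}\mathbb E\,\mathrm{Reg}_n\;=\;\inf_{\text{learner}}\ \sup_{\text{i.i.d. environments}}\mathbb E\,\mathrm{Reg}_n\;=\;\mathcal V_{n,p}(\mathcal H,\mu).$$

The complexity of $\mathcal H$ is measured under $\mu$ alone. The class may be arbitrarily rich outside the support of the majority.

**Corollary 3.2.** If $\mathcal H$ has VC dimension $d$ with $1\le d\le np$, then
$$\frac18\sqrt{\frac d{np}}\le\sup_\mu\mathcal V_{n,p}(\mathcal H,\mu)\le C\sqrt{\frac d{np}}.$$

**Remark 3.1.** The verdict of rule (1) can be drawn with one ERM call. Add to the past data $n-i$ draws from $\mu$ with independent random labels, positive with probability $p$. Also add $X_i$ *with the minority label* and a weight uniform on $[0,1]$. Run weighted ERM and return its prediction at $X_i$. The classifier is chosen after $X_i$ is seen, which is how the rule avoids Example 2.2.

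## 4 Fast rates under an arbitrary minority

A Bernstein condition concerns a fixed joint law of $(X,Y)$, and here there is none. We rely instead on curvature of the loss, or on a small value of $\mathcal R^*_n$.

The loss is *$\alpha$-exp-concave* if $a\mapsto e^{-\alpha\ell(a,y)}$ is concave for both labels. This holds for the squared loss with $\alpha=1/2$. After rescaling, it also holds for the logistic and exponential losses with bounded scores.

**Theorem 4.1.** Let $(\mathcal G,\ell)$ be of VC-type and let $\mu$ be known. In each case below there is a learner whose bound holds with probability at least $1-\delta$, for every $\delta\in(0,1)$ and every environment satisfying (M).

(i) If $\ell$ is $\alpha$-exp-concave, then
$$\mathrm{Reg}_n\le\Big(15+\frac1{2\alpha}\Big)\frac D{np}+\frac{11\log(1/\delta)}n .$$

(ii) For any convex loss and any given $\eta\in(0,1/4]$,
$$\Big(1-\frac\eta2\Big)\widehat{\mathcal R}_n\le\mathcal R^*_n+\Big(13+\frac1{2\eta}\Big)\frac D{np}+\frac{11\log(1/\delta)}n .$$

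*Sketch of proof.* We group the members of $\mathcal G$ by their behaviour on a block of at most $\lceil np\rceil$ draws from $\mu$, and use exponential weights on the groups. Members of one group may disagree at the current point $x$. Each group therefore votes through the member that would be best if $x$ were a minority example. This costs nothing in a minority round, wherever $x$ lies. In a majority round, the cost is bounded by the increase of the potential when $x$ joins the block. Since $x$ then has law $\mu$, these increases telescope in expectation. Details are in Appendix C.

**Discussion.** For the 0–1 loss and separable data, part (ii) with $\eta=1/4$ gives the rate $d\log(2np)/(np)$. This improves on the rate $d^2\log n/(np)$ mentioned in the introduction, and it degrades continuously with $\mathcal R_n^*$.

The proof uses (M) only to bound the conditional mean of a nonnegative function on majority rounds. The theorem therefore remains true, with doubled constants, if the adversary also chooses when the minority examples occur.

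## 5 Learning rates under an unknown majority law

Now suppose that $\mu$ is unknown. The learner holds a *reference sample* of $N$ independent draws from $\mu$, which the environment does not see. Each verdict reveals something about this sample, and the environment may use that information to choose minority examples on which the sample is misleading.

We consider two kinds of feedback. Under *full feedback* the environment sees all verdicts, and we set $T=n$. Under *minority feedback* it sees only the verdicts of minority rounds, and we set $T=np$. In both cases it knows $\mu$ and sees all past $(X_j,Y_j)$. Let
$$M=\big\lceil18\sqrt T\,\big\rceil\,\big\lceil\log_2(2np)\big\rceil .$$
For $\eta\in(0,1/4]$, put $c_\eta=1$ if $\ell$ is $\eta$-exp-concave, and $c_\eta=1-\eta/2$ otherwise.

**Theorem 5.1.** In each case below there is a learner, not depending on $\mu$, whose bound holds for every $\mu$ and every environment satisfying (M).

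(i) Let $\mathcal H$ have VC dimension $d\ge1$, with the 0–1 loss. If $N\ge M\lceil np\rceil$, then
$$\mathbb E\,\mathrm{Reg}_n\le C\sqrt{\frac d{np}} .$$
The learner makes $O(\sqrt T)$ weighted ERM calls per round.

(ii) Let $(\mathcal G,\ell)$ be of VC-type and let $\eta\in(0,1/4]$. If $N\ge M$, then
$$\mathbb E\big[c_\eta\widehat{\mathcal R}_n-\mathcal R_n^*\big]\le CD\Big(\frac1{\eta\,np}+\frac MN\Big).$$

*Sketch of proof.* The reference sample is cut into blocks, which are used in pools of about $\sqrt T$. The score is the average over the active blocks of the current pool. Incoming majority examples show when a block has become misleading, and that block is retired. Deleting a typical block changes the law of the whole interaction only slightly, so with probability at least $1/2$ most of the pool survives. Otherwise the learner opens a new pool. Details are in Appendix D.

**Corollary 5.2.** Fix the class and the loss. Let $N=n$ and $p=n^{-\gamma}$ with $\gamma\in(0,1)$. For $n$ large enough, the following bounds on $\mathbb E\,\mathrm{Reg}_n$ are attainable uniformly over $\mu$ and over the environment.

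| Setting | Bound | Full feedback | Minority feedback |
|---|---|---|---|
| 0–1 loss, VC dimension $d$ | $C\sqrt{d\log(2np)/(np)}$ | all $\gamma$ | all $\gamma$ |
| 0–1 loss, VC dimension $d$ | $C\sqrt{d/(np)}$ | $\gamma>1/2$ | $\gamma>1/3$ |
| $\alpha$-exp-concave loss, VC-type | $C(1+1/\alpha)D/(np)$ | $\gamma>1/2$ | $\gamma>1/3$ |
| VC-type, environments with $\mathcal R_n^*=0$ a.s. | $CD/(np)$ | $\gamma>1/2$ | $\gamma>1/3$ |

By Theorem 3.1 and Corollary 3.2, the second line cannot be improved even for i.i.d. data and known $\mu$.

## 6 Conclusion

The effective sample size $np$ does not require random minority examples. When examples are classified as they arrive, randomness of the majority is enough. For the 0–1 loss and a known majority law, an adversarial minority costs nothing in minimax regret. When the law is unknown, the abundance of majority data protects the learner against an adversary who observes its decisions.

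Two points are left open. The learner of Theorem 4.1 is not computationally efficient, and we do not claim that the reference sample sizes in Theorem 5.1 are the smallest possible.

# Appendix

## A Auxiliary results

The first lemma is the classical consequence of chaining and Haussler's bound (Devroye and Lugosi, 2001, Chapters 3–4).

**Lemma A.1.** Let $\mathcal H$ have VC dimension $d\ge1$, and let $\sigma_j$ be independent uniform signs. For all points $z_1,\dots,z_k$,
$$\mathbb E\max_h\sum_{j\le k}\sigma_jh(z_j)\le C_0\sqrt{dk},$$
where $C_0$ is universal.

**Lemma A.2.** If $U_1,\dots,U_n\in[0,1]$ is an adapted sequence, then with probability at least $1-\delta$,
$$\sum_iU_i\le(e-1)\sum_i\mathbb E[U_i\mid\text{past}]+\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^u\le1+(e-1)u$. Hence the exponential of $\sum_i(U_i-(e-1)\mathbb E[U_i\mid\text{past}])$ has mean at most $1$. Apply Markov's inequality. ∎

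For $\pi,\pi'\in[0,1]$, let $\chi(\pi,\pi')=1-\sqrt{\pi\pi'}-\sqrt{(1-\pi)(1-\pi')}$ be the squared Hellinger distance between two Bernoulli laws. The next lemma is a standard type of sequential change of measure.

**Lemma A.3.** Let $P$ and $Q$ be laws of a finite sequence generated step by step. Suppose they use the same kernels, except at certain steps where a bit is drawn. At such a step $i$ the bit is $\mathrm{Bernoulli}(\pi_i)$ under $P$ and $\mathrm{Bernoulli}(\pi_i')$ under $Q$, with $\pi_i,\pi'_i$ determined by the past. Let $\nu$ be a stopping time and $E$ an event determined at time $\nu$. Then
$$P(E)\le4\,Q(E)+10\,\mathbb E_P\sum_{i\le\nu}\chi(\pi_i,\pi'_i),$$
where the sum runs over those steps.

*Proof.* At such a step $i\le\nu$, let $\rho_i^2$ be the ratio of the $Q$-probability to the $P$-probability of the observed bit. At all other steps let $\rho_i=1$. Put $\Lambda=\prod_i\rho_i$, so that $\mathbb E_P[\Lambda^2\mathbf 1_E]\le Q(E)$.

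Write $\chi_i=\chi(\pi_i,\pi_i')$. Given the past, $\mathbb E_P(1-\rho_i)=\chi_i$ and $\mathbb E_P\rho_i^2\le1$. Hence $\mathbb E_P(1-\rho_i)^2\le2\chi_i$. For $z,\rho\ge0$,
$$(1-z\rho)_+^2\le(1-z)_+^2+2z(1-z)_+(1-\rho)+(1-\rho)^2 .$$
For $z\le1$ this follows by expanding $\big((1-z)+z(1-\rho)\big)^2$. For $z>1$ it follows from $(1-z\rho)_+\le(1-\rho)_+$.

Since $0\le2z(1-z)_+\le1/2$, induction gives $\mathbb E_P(1-\Lambda)_+^2\le\frac52\mathbb E_P\sum_{i\le\nu}\chi_i$. To conclude, use $\mathbf 1_E\le4\Lambda^2\mathbf 1_E+4(1-\Lambda)_+^2$. ∎

## B Proofs of the standard rates

### B.1 Proof of Theorem 3.1

For the 0–1 loss, $w_{Y_i}\ell(a,Y_i)=\mathbf 1\{Y_i=1\}-\xi_ia$. Therefore
$$2np\,\mathrm{Reg}_n=\max_hG_n(h)-\sum_{i=1}^n\xi_ia_i .\tag{2}$$

In the environment of (ii), $\xi_i$ is centred and independent of $a_i$, and $\mathbb E\max_h G_n(h)=\Phi_n(0)$. This proves (ii).

For (i), put $\Gamma_i=\Phi_{n-i}(G_i)-\sum_{j\le i}\xi_ja_j$. Then $\Gamma_0=\Phi_n(0)$, and $\Gamma_n$ is the right-hand side of (2). It suffices to show that $(\Gamma_i)$ is a martingale.

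On the event $Y_i=+1$, rule (1) gives
$$\Phi_{n-i}(G_i)-\xi_ia_i=\Phi_{n-i}(G_{i-1}),$$
which does not depend on $X_i$. So the conditional expectation of $\Phi_{n-i}(G_i)-\xi_ia_i$ given the past is unchanged if we replace the law of the minority covariate by $\mu$.

After this replacement, (M) shows that $(X_i,\xi_i)$ has the law of $(Z_1,\xi_1')$ given the past. The conditional mean of $\xi_ia_i$ is then $0$, and that of $\Phi_{n-i}(G_i)$ is $\Phi_{n-i+1}(G_{i-1})$. Hence $\mathbb E[\Gamma_i\mid\text{past}]=\Gamma_{i-1}$. ∎

To check Remark 3.1, fix the simulated data. Let $m_t$ be the maximum of $G_{i-1}(h)+\sum_j\xi_j'h(Z_j)$ subject to $h(X_i)=t$. For $U$ uniform on $[0,1]$,
$$\max(m_0,m_1+1)-\max(m_0,m_1)=\mathbb P(m_1+U>m_0).$$
The right-hand side is the probability that the ERM solution raises an alarm. The left-hand side has mean $a_i$.

### B.2 Proof of Corollary 3.2

Let $(\xi''_j)$ be an independent copy of $(\xi_j')$. By Jensen's inequality, $\Phi_n(0)\le\mathbb E\max_h\sum_j(\xi'_j-\xi''_j)h(Z_j)$. Each difference is nonzero with probability at most $2p$, and is then $1+\theta\le2$ times a uniform sign. Lemma A.1 and concavity of the square root give $\Phi_n(0)\le2C_0\sqrt{2dnp}$.

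For the lower bound, let $\mu$ be uniform on a shattered set $\{x_1,\dots,x_d\}$. Put $\Sigma=\sum_{j\le n}\xi'_j\mathbf 1\{Z_j=x_1\}$. Then $\Phi_n(0)=d\,\mathbb E\Sigma_+=\frac d2\mathbb E|\Sigma|$. We have $s^2:=\mathbb E\Sigma^2=n\theta/d\ge1$ and $\mathbb E\Sigma^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|\Sigma|\ge s^3/(\mathbb E\Sigma^4)^{1/2}\ge s/2$. Hence $\Phi_n(0)\ge\sqrt{dnp}/4$. ∎

## C Proofs of the fast rates

### C.1 Intermediate results

A *state* is a function on $\mathcal G$ given by a finite sum $L(g)=\sum_jw_{y_j}\ell(g(x_j),y_j)$. We write $L^{x,y}(g)=L(g)+w_y\ell(g(x),y)$.

**Definition C.1.** A *block* $S$ is a random object built from at most $K$ independent draws from $\mu$ and auxiliary randomness. A *block rule* with parameters $(K,c,\Delta,\varepsilon)$, where $c\in(0,1]$ and $\varepsilon>0$, consists of a block and three functions that do not depend on $\mu$:

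- a score $a_S(L,x)\in[0,1]$;
- a potential $\varphi_S(L)\in[0,\Delta_S]$;
- a residual $r_S(L,x)\in[0,11]$.

They must satisfy two conditions.

**(R1)** For all $S,L,x,y$,
$$c\,w_y\,\ell(a_S(L,x),y)\le\min L^{x,y}-\min L+\varphi_S(L)-\varphi_S(L^{x,y})+\theta\,r_S(L,x)\mathbf 1\{y=-1\}.$$

**(R2)** $\mathbb E\Delta_S\le\Delta$. Also, $\mathbb E\,r_S(L,Z)\le\varepsilon$ for every fixed state $L$, where $Z\sim\mu$ is independent of $S$.

**Lemma C.2.** Let $(\mathcal G,\ell)$ be of VC-type, let $1\le K\le\lceil np\rceil$, and let $\eta\in(0,1/4]$. There is a block rule with parameters $(K,\ c_\eta,\ D/\eta,\ 15D/K)$.

*Proof.* Write $g_\pm(z)=\ell(g(z),\pm1)$. Define a probability vector on $\{1,2,3\}$ by
$$\kappa_g(\cdot\mid z)=\Big(\frac{g_+(z)}2,\ \frac{g_-(z)}2,\ 1-\frac{g_+(z)+g_-(z)}2\Big).$$
For $S=(z_1,\dots,z_k)$ and $u\in\{1,2,3\}^k$, set
$$f_u(g)=e^{-\eta L(g)}\prod_{j\le k}\kappa_g(u_j\mid z_j),\qquad W_u=\max_gf_u(g),\qquad\Psi_S(L)=\log\sum_uW_u .$$
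The block consists of $k$ draws from $\mu$, where $k$ is uniform on $\{0,\dots,K-1\}$. Given $x$, let $\hat g^u$ maximize $f_u(g)e^{-\eta g_+(x)}$. Define
$$a_S(L,x)=\frac{\sum_uW_u\,\hat g^u(x)}{\sum_uW_u},\qquad\varphi_S(L)=\min L+\frac{\Psi_S(L)}\eta,\qquad r_S(L,x)=15\big(\Psi_{(S,x)}(L)-\Psi_S(L)\big).$$

*Step 1: range of the potential.* We claim that for $k\le K$,
$$0\le\Psi_S(L)+\eta\min L\le D.\tag{3}$$
For the lower bound, evaluate each $f_u$ at a minimizer of $L$ and sum over $u$.

The upper bound is trivial for $k=0$. Otherwise, apply Definition 2.1 with $\epsilon=(2K)^{-3/2}$ and $Q$ uniform on the $2k$ pairs $(z_j,\pm1)$. This splits $\mathcal G$ into at most $(A(2K)^{3/2})^v$ cells, within which each $g_\pm(z_j)$ varies by at most $1/K$. For one cell,
$$\sum_u\sup_{g\in\text{cell}}\prod_j\kappa_g(u_j\mid z_j)\le\prod_j\sum_{t=1}^3\sup_{g\in\text{cell}}\kappa_g(t\mid z_j)\le(1+2/K)^k\le e^2.$$
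Summing over cells and using $2K\le4np$ gives (3). We may therefore take $\Delta_S=D/\eta$.

*Step 2: the residual.* Let $W_u^x=\sum_{t=1}^3\max_gf_u(g)\kappa_g(t\mid x)$. Then $\sum_uW^x_u=e^{\Psi_{(S,x)}(L)}$ and $W_u\le W_u^x\le2W_u$. So $0\le r_S\le15\log2\le11$.

Let $\psi_k$ be the mean of $\Psi_S(L)$ when $S$ has exactly $k$ draws. By (3),
$$\mathbb E\,r_S(L,Z)=\frac{15}K\sum_{k=0}^{K-1}(\psi_{k+1}-\psi_k)\le\frac{15D}K .$$
This proves (R2).

*Step 3: mixing.* From now on we omit the argument $x$ and write $a=a_S(L,x)$. For $0<\lambda\le\eta$,
$$\sum_uW_u\,e^{-\lambda\hat g^u_\pm}\le e^{-c_\eta\lambda\,\ell(a,\pm1)}\sum_uW_u .\tag{4}$$
If $\ell$ is $\eta$-exp-concave, it is also $\lambda$-exp-concave, and (4) is Jensen's inequality. Otherwise, use $e^{-\lambda z}\le1-(1-\eta/2)\lambda z$ for $z\in[0,1]$, then the convexity of $\ell$, then $1-z\le e^{-z}$.

*Step 4: minority rounds.* Replacing $L$ by $L^{x,+1}$ turns $W_u$ into $f_u(\hat g^u)e^{-\eta\hat g^u_+}$, which is at most $W_ue^{-\eta\hat g_+^u}$. By (4),
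$$\Psi_S(L^{x,+1})-\Psi_S(L)\le-c_\eta\eta\,\ell(a,+1).$$
This is (R1) for $y=+1$.

*Step 5: majority rounds.* Let $\check g^u$ maximize $f_u(g)e^{-\eta\theta g_-}$. The key inequality is
$$W_u\,|\hat g^u_--\check g^u_-|\le8\,(W_u^x-W_u).\tag{5}$$
To prove it, let $g^0$ maximize $f_u$, and let $g$ be either $\hat g^u$ or $\check g^u$. Put $\rho=\max(|g_+-g^0_+|,|g_--g^0_-|)$. Comparing $g$ with $g^0$ in the problem that $g$ maximizes gives
$$f_u(g)\ge W_ue^{-\eta\rho}\ge W_u(1-\eta\rho).$$
The total variation distance between $\kappa_g(\cdot\mid x)$ and $\kappa_{g^0}(\cdot\mid x)$ is at least $\rho/2$. Hence
$$W_u^x\ge\sum_t\max\big\{W_u\kappa_{g^0}(t\mid x),\,f_u(g)\kappa_g(t\mid x)\big\}\ge W_u\Big(1+\frac\rho2\Big)-\big(W_u-f_u(g)\big)\ge W_u\Big(1+\frac\rho4\Big),$$
where the last step uses $\eta\le1/4$. Applying this to both choices of $g$, the triangle inequality gives (5).

Replacing $L$ by $L^{x,-1}$ turns $W_u$ into a number at most
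$$W_ue^{-\eta\theta\check g^u_-}\le W_ue^{-\eta\theta\hat g^u_-}+\eta\theta\,W_u|\hat g_-^u-\check g_-^u| .$$
Let $z=e^{\Psi_{(S,x)}(L)-\Psi_S(L)}-1\in[0,1]$. Summing over $u$ and using (4) and (5),
$$\Psi_S(L^{x,-1})-\Psi_S(L)\le\log\big(e^{-c_\eta\eta\theta\ell(a,-1)}+8\eta\theta z\big)\le-c_\eta\eta\theta\,\ell(a,-1)+8e^{1/4}\eta\theta z .$$
Finally, $z\le\log(1+z)/\log2$ and $8e^{1/4}/\log2<15$. So the last term is at most $\eta\theta\,r_S(L,x)$, which gives (R1) for $y=-1$. ∎

### C.2 Proof of Theorem 4.1

Take the rule of Lemma C.2 with $K=\lceil np\rceil$. Predict $a_i=\mathbb E_S\,a_S(L_{i-1},X_i)$, and put $\bar r=\mathbb E_S\,r_S$. Average (R1) over $S$, use the convexity of $\ell$, and sum over the rounds. For every sequence of examples this gives
$$2np\,\big(c_\eta\widehat{\mathcal R}_n-\mathcal R_n^*\big)\le\frac D\eta+\theta\sum_{i=1}^n\bar r(L_{i-1},X_i)\mathbf 1\{Y_i=-1\}.$$
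Each summand lies in $[0,11]$. By (M) and (R2), its conditional mean is at most $15(1-p)D/K$. Since $\theta n(1-p)=np\le K$, Lemma A.2 bounds the last term by $26D+11\theta\log(1/\delta)$ with probability at least $1-\delta$.

Divide by $2np$ and use $\theta/(2np)\le1/n$. This proves (ii), since $c_\eta\ge1-\eta/2$. For (i), take $\eta=\min(\alpha,1/4)$, so that $c_\eta=1$ and $1/(2\eta)\le2+1/(2\alpha)$. ∎

## D Proofs for an unknown majority law

### D.1 Intermediate results

**Lemma D.1.** Let $\mathcal H$ have VC dimension $d\ge1$, with the 0–1 loss. For every $K\ge1$ there is a block rule with parameters $\big(K,\ 1,\ 6C_0\sqrt{dK},\ 3C_0\sqrt{d/K}\big)$. Its score and residual can be computed with two weighted ERM calls.

*Proof.* The block consists of $k$ independent pairs $(z_j,\sigma_j)$. Here $k$ is uniform on $\{0,\dots,K-1\}$, $z_j\sim\mu$, and $\sigma_j$ is an independent uniform sign. Put $\zeta_k(h)=3\sum_{j\le k}\sigma_jh(z_j)$. For $t\in\{0,1\}$ let
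$$F_t=\min\{L(h)+\zeta_k(h):h(x)=t\},$$
with $\min\emptyset=\infty$. Define
$$a_S=\mathbf 1\{F_1\le F_0+1\},\qquad r_S=\mathbf 1\{|F_1-F_0|\le1\},\qquad\varphi_S(L)=\min L-\min(L+\zeta_k)+\max\zeta_k .$$
The two ERM values $\min(F_0+2,F_1)$ and $\min(F_0,F_1+2)$ determine $a_S$ and $r_S$. The potential lies in $[0,\Delta_S]$ with $\Delta_S=\max\zeta_k-\min\zeta_k$. Lemma A.1 gives $\mathbb E\Delta_S\le6C_0\sqrt{dK}$.

Condition (R1) compares the weighted loss with the increase of $\min(L+\zeta_k)$, which is always nonnegative. There are two cases with nonzero loss.

- If $y=+1$ and $a_S=0$, then $F_1>F_0+1$. The increase is $1$, which equals the loss.
- If $y=-1$ and $a_S=1$, the weighted loss is $\theta$. Either $r_S=1$, or $F_1<F_0-1$ and the increase is $\theta$.

So (R1) holds.

For (R2), add the pair $(x,\sigma)$ to the block. The minimum of the perturbed state becomes $\min(F_0,F_1+3\sigma)$. By Jensen's inequality its mean over $\sigma$ is at most $\min(F_0,F_1)$. If $r_S=1$, this mean equals $(F_0+F_1-3)/2$, which is at most $\min(F_0,F_1)-1$. Therefore
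$$\mathbb E\,r_S(L,Z)\le\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\min(L+\zeta_k)-\min(L+\zeta_{k+1})\big]\le\frac{\mathbb E\max(-\zeta_K)}K\le3C_0\sqrt{\frac dK}.\qquad∎$$

**Proposition D.2.** Suppose a block rule with parameters $(K,c,\Delta,\varepsilon)$ is given, and $N\ge MK$. There is a learner such that, in every environment satisfying (M),
$$\mathbb E\big[c\,\widehat{\mathcal R}_n-\mathcal R_n^*\big]\le\frac{2\Delta+23}{np}+128\,\varepsilon .$$

*Proof.* Let $B=\lceil18\sqrt T\rceil$, $J=\lceil\log_2(2np)\rceil$ and $\tau=32n\varepsilon$. From the reference sample form $J$ independent pools of $B$ independent blocks.

*The learner.* Pools are used one after another, and the rounds in which a pool is used form its *phase*. The *charge* of a block $S$ is the sum of $r_S(L_{i-1},X_i)\mathbf 1\{Y_i=-1\}$ over the completed rounds since its phase began. The block is *active* while its charge is at most $\tau$, and *retired* afterwards. The score $a_i$ is the average of $a_S(L_{i-1},X_i)$ over the active blocks.

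A phase *fails*, and the next one begins, as soon as at most $B/2$ blocks remain active. The state $L_i$ is never reset. If all $J$ phases fail, the learner predicts $0$ from then on.

*Step 1: the cost of a phase.* Let $S_1,\dots,S_B$ be the pool. Let $m_i>B/2$ be the number of active blocks in round $i$ of the phase. Average (R1) over these blocks and use the convexity of $\ell$.

A given block $S_b$ is active on an interval of rounds, on which the weights $1/m_i\le2/B$ are nondecreasing. Summation by parts over this interval gives
$$\sum_i\frac{\varphi_{S_b}(L_{i-1})-\varphi_{S_b}(L_i)}{m_i}\le\frac{2\Delta_{S_b}}B .$$
The residuals of $S_b$ on the majority rounds of this interval sum to at most $\tau+11$. Summing over $b$,
$$\sum_{i\in\text{phase}}\Big[c\,w_{Y_i}\ell(a_i,Y_i)-\big(\min L_i-\min L_{i-1}\big)\Big]\le\frac2B\sum_{b=1}^B\Delta_{S_b}+2\theta(\tau+11).\tag{6}$$

*Step 2: a phase fails with conditional probability at most $1/2$.* Condition on everything that precedes the phase. The pool has not been used yet, so its blocks are still i.i.d. Let $P$ be the joint law of these blocks, the subsequent examples, and the verdicts shown to the environment. The other verdicts influence nothing and are left out. Let $\nu$ be the last round of the phase. Let $E_b$ be the event that $S_b$ is retired by the end of round $\nu$.

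Define $Q_b$ by running the same environment up to round $n$ against a modified learner. That learner averages over the active blocks of this pool other than $S_b$, and predicts $0$ if there are none.

Under $Q_b$, the sequence of examples is independent of $S_b$ and satisfies (M). By (R2), the charge that $S_b$ accumulates up to round $n$ has mean at most $n\varepsilon$. Markov's inequality gives
$$Q_b(E_b)\le n\varepsilon/\tau=1/32 .$$

Up to round $\nu$, the laws $P$ and $Q_b$ differ only in the Bernoulli parameters of the verdicts. Fix such a round, with $m$ active blocks whose scores $t_b$ have mean $\pi$. The parameter is $\pi$ under $P$. Call it $\pi^b$ under $Q_b$. If $S_b$ is retired, then $\pi^b=\pi$. If it is active, then $\pi-\pi^b=(t_b-\pi)/(m-1)$.

For $0<\pi<1$ we have
$$2\chi(\pi,\pi^b)\le\frac{(\pi-\pi^b)^2}{\pi(1-\pi)},\qquad\sum_{b\text{ active}}(t_b-\pi)^2\le m\,\pi(1-\pi),$$
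the second because $t_b\in[0,1]$. For $\pi\in\{0,1\}$, all $\pi^b$ equal $\pi$. In either case, since $m>B/2\ge9$,
$$\sum_{b=1}^B\chi(\pi,\pi^b)\le\frac m{2(m-1)^2}\le\frac4B .$$

The expected number of verdicts shown during the phase is at most $T$. Apply Lemma A.3 for each $b$ and sum:
$$\sum_{b=1}^BP(E_b)\le\frac B8+\frac{40\,T}B\le\frac B4 ,$$
because $B^2\ge320\,T$. Failure requires at least $B/2$ retirements, so its probability is at most $1/2$.

*Step 3: summing over phases.* By Step 2, phase $j$ is reached with probability at most $2^{1-j}$. Reaching it is independent of its pool. Hence the right-hand sides of (6), summed over the phases reached, have expectation at most $4\Delta+4\theta(\tau+11)$.

All phases fail with probability at most $2^{-J}\le1/(2np)$. In that case the remaining rounds have conditional expected weighted loss at most $2np$, so they contribute at most $1$ in expectation.

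The increments of $\min L_i$ are nonnegative and sum to $\min L_n$. Thus
$$2np\ \mathbb E\big[c\,\widehat{\mathcal R}_n-\mathcal R^*_n\big]\le4\Delta+4\theta(32n\varepsilon+11)+1 .$$
Divide by $2np$, and use $\theta/(2np)\le1/n\le1/(2np)$. ∎

### D.2 Proof of Theorem 5.1

For (i), apply Proposition D.2 to the rule of Lemma D.1 with $K=\lceil np\rceil$. Each round needs at most $2B$ ERM calls.

For (ii), apply it to the rule of Lemma C.2 with $K=\min(\lfloor N/M\rfloor,\lceil np\rceil)$. Then $1/K\le2M/N+1/(np)$, and the stated bound follows since $D\ge2$. ∎

### D.3 Proof of Corollary 5.2

For the first line, apply Theorem 5.1(ii) with $\eta=\sqrt{D/(np)}$, which is at most $1/4$ for large $n$. Since $\mathbb E\widehat{\mathcal R}_n\le1$,
$$\mathbb E\,\mathrm{Reg}_n\le C\sqrt{\frac D{np}}+\frac{CDM}n .$$
As $M=O(\sqrt n\log n)$, the ratio of the second term to the first is $O(\sqrt{Dp}\,\log n)$, which tends to $0$.

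For the other lines, $M\lceil np\rceil$ is $O(n^{3/2-\gamma}\log n)$ under full feedback and $O(n^{3(1-\gamma)/2}\log n)$ under minority feedback. In the stated ranges it is eventually at most $n$. Then Theorem 5.1(i) gives the second line. Also $M/N\le1/(np)$, so Theorem 5.1(ii) gives the third line with $\eta=\min(\alpha,1/4)$ and the fourth with $\eta=1/4$. ∎
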